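# Tight Lower Bounds for Online Robust Appointment Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mittal, Schulz and Stiller solved robust appointment scheduling with interval processing times in closed form, and gave constant-factor approximations when the jobs may be reordered. Both results assume that all jobs are known before the first appointment is given out. We determine how far they extend when each job must be booked on request. As in their model, idle time has one common cost rate.

If jobs are served in booking order, the best competitive ratio is exactly $\max_{t>0} t/\big(t+\frac{t}{1+t}-\ln(1+t)\big)\approx 1.2759$ for linear overage costs and exactly $1+1/\sqrt2$ for convex ones, with or without randomization. For continuous non-decreasing overage costs, the best deterministic ratio is $2$. A single one-parameter rule attains these bounds. It is optimal among deterministic algorithms on every class of instances that is closed under taking consecutive subsequences.

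If the order is also chosen online, no constant ratio is possible, even for linear costs. We determine the ratio in terms of the cost rates when the opening time is fixed. When the opening time may float, we determine it up to a constant factor in terms of the cost rates and the relative uncertainty.

**Keywords and phrases** Robust Optimization, Appointment Scheduling, Online Algorithms, Lower Bounds

## 1 Introduction

We study what is lost when a robust appointment schedule has to be built one request at a time. In the model of Mittal, Schulz and Stiller [12], one server processes jobs whose durations are known to lie in given intervals. A job that ends before the next appointment causes *underage* cost, and a job that ends after it causes *overage* cost. A schedule is judged by its worst scenario. For a fixed order, the optimum is the *balanced schedule*, in which the slot of a job is a simple function of the total overage rate of that job and all later ones.

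This total is often unavailable. A patient who phones a clinic expects to be told a time, and the clinic does not yet know who else will call. A generous slot is wasted if few patients follow, while a tight slot can delay many patients if the session fills up. The ordering algorithms of [12] face a similar obstacle, since a late caller may belong between two appointments that have already been promised.

We quantify both losses by the competitive ratio, the worst-case quotient of the online cost and the offline optimum. Idle time has a common cost rate throughout. Our contributions are the following.

**One Optimal Rule.** Suppose that jobs are served in booking order. The *inflated schedule* keeps the total slack equal to a fixed multiple of the optimal cost of the jobs seen so far. With the right multiple, it is an optimal deterministic algorithm on every class of instances closed under taking consecutive subsequences. An example of such a class is all sessions of at most twenty jobs from a given catalog of procedures. The result holds for all continuous non-decreasing overage costs, and it reduces the best competitive ratio to a single inequality.

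**Exact Ratios.** We solve this inequality for three classes. The ratio is about $1.2759$ for the linear costs of [12], and the rule then has a closed form. It is $1+1/\sqrt2$ for convex costs and $2$ for continuous non-decreasing costs. The first two lower bounds also hold for randomized algorithms. All three persist if the algorithm knows the number of jobs and sees any fixed number of requests ahead.

**Ordering Problem.** For linear costs, offline ordering has an approximation scheme, but online ordering has no constant ratio. If the opening time is fixed and the intervals are unrestricted, no algorithm has a better guarantee than giving each job its maximum duration in order of request. If the session may also grow towards earlier times, the best ratio drops to the order of the square root of that guarantee. In the latter setting it becomes constant when each job's uncertainty is a constant fraction of its length.

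### Related Work

The closest work is [12] and its continuation by Schulz and Udwani [13]. The latter treat job-dependent underage rates and convex piecewise linear costs. For a common underage rate, they give a sorting rule with guarantee $1.0604$, improving the $1.137$ obtained in [12] from [9]. An approximation scheme for ordering follows from [14]. Gmeiner and Schulz [7] relate the ordering problem to airplane refueling, and Harks [8] proves it NP-hard. Bauerhenne, Kolisch and Schulz [3] add waiting time guarantees. In all of these papers the jobs are given in advance. Our lower bounds concern missing information and need no complexity assumption.

Sequential booking has been studied in stochastic models, for instance by simulation [11] and by stochastic programming [6]. We know of no earlier competitive analysis in the interval model.

Adding slack resembles buying in ski rental [10] and moving in one-dimensional online convex optimization with switching costs [2]. Those problems minimize a sum of two costs. Here the objective is a maximum over scenarios in which idle periods and delays can alternate, so their bounds do not carry over directly.

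Several ingredients of our proofs are borrowed. Committing exactly as much as a target ratio allows is the idea behind threat-based trading [5], and tracking a multiple of the current optimum is used in online machine minimization [4]. The decomposition of a scenario into chains is from [12]. The two scenarios in Lemma 3 are central in [13]. Lemma 17 combines a relaxation from [12] with the usual analysis of greedy algorithms for quadratic objectives [1].

## 2 Online Appointment Scheduling and Ordering

An instance $I$ is a sequence of $n$ jobs. Job $i$ has an interval $[\underline p_i,\overline p_i]$ of non-negative processing times, of width $\Delta_i=\overline p_i-\underline p_i$. It also has an overage cost function $g_i:\mathbb R\to\mathbb R_{\ge0}$ that is continuous, non-decreasing, and zero on $(-\infty,0]$. We write $t^+=\max(t,0)$ and $t^-=\max(-t,0)$. Costs are *linear* if $g_i(t)=o_it^+$ with $o_i>0$. We scale all costs so that one unit of idle time costs $1$.

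A schedule is a vector $A$ with $0=A_1\le\dots\le A_{n+1}$, and $[A_i,A_{i+1}]$ is the *slot* of job $i$. A scenario $P$ selects $p_i\in[\underline p_i,\overline p_i]$ for each $i$. The completion times are $C_0=0$ and $C_i=\max(A_i,C_{i-1})+p_i$. The lateness of job $i$ is $L_i=C_i-A_{i+1}$. Set

$$F(A,P)=\sum_{i=1}^n\big(L_i^-+g_i(L_i)\big),\qquad F(A)=\max_P F(A,P),\qquad V(I)=\min_A F(A).$$

The minimum exists because $F$ is continuous and tends to infinity with $A_{n+1}$. Let $V^*(I)$ be the minimum of $V$ over all orders of the jobs. For linear costs, [12, Theorem 5] (see also [13]) states that

$$V(I)=\sum_{i=1}^n\Delta_i f(\Theta_i),\qquad\text{where } f(t)=\frac{t}{1+t},\quad \Theta_i=\sum_{j\ge i}o_j. \tag{1}$$

In the *online scheduling problem*, the jobs are revealed in order. On seeing job $i$, the algorithm fixes $A_{i+1}$ without knowing whether more jobs will come. All booking takes place before any job is processed. An algorithm is *$c$-competitive* on a class if $F(A)\le cV(I)$ for every instance $I$ in the class. For a randomized algorithm, the instance is fixed in advance and $F(A)$ is replaced by its expectation. We do not restrict running time, although all our algorithms for linear costs are polynomial.

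Define

$$\rho=\max_{t>0}\frac{t}{t+f(t)-\ln(1+t)}\approx1.2759 .$$

▶ **Theorem 1.** *The best competitive ratio of a deterministic algorithm for the online scheduling problem is*

*(a) $\rho$ for linear overage costs,*

*(b) $1+1/\sqrt2$ for convex overage costs,*

*(c) $2$ for continuous non-decreasing overage costs.*

*In (a) and (b), randomized algorithms cannot do better.*

In the *online scheduling and ordering problem*, costs are linear and the benchmark is $V^*(I)$. On seeing job $j$, the algorithm gives it an appointment time $s_j$ and inserts it anywhere in the current order that is consistent with the appointment times. Ties are allowed. The times and the relative order of booked jobs never change. Each slot ends at the next appointment, and the end of the last slot is chosen after the last request.

The convention $A_1=0$ has two online readings. With *fixed opening*, all $s_j$ are non-negative, and idle time between $0$ and the first appointment is charged. With *floating opening*, the $s_j$ are arbitrary reals, and the session opens at the earliest appointment. In both cases a solution costs at least the value (1) of its order.

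For $\kappa>1$ and $1\le K\le\infty$, let $\mathcal I(\kappa,K)$ be the class of instances with $1+1/o_j\le\kappa$ and $\overline p_j\le K\Delta_j$ for all $j$. For $K=\infty$ the second condition is void.

▶ **Theorem 2.** *Consider the online scheduling and ordering problem on $\mathcal I(\kappa,K)$.*

*(a) With fixed opening and $K=\infty$, the best competitive ratio is exactly $\kappa$, with or without randomization. For every $K\geq 1$, the best deterministic ratio lies between $\kappa/4$ and $\kappa$.*

*(b) With floating opening, the best competitive ratio is $\Theta(\min\{K,\sqrt\kappa\})$, with or without randomization. The lower bound holds even if all jobs have the same overage rate.*

## 3 Online Scheduling (with Fixed Job Order)

Call $x_i=A_{i+1}-A_i-\underline p_i$ the *buffer* of job $i$, and let $\xi_i=p_i-\underline p_i\in[0,\Delta_i]$. Write $X_k=\sum_{i\le k}x_i$ and $D_k=\sum_{i\le k}\Delta_i$. The *segment* $I_{m,k}$ is the instance formed by jobs $m+1,\dots,k$. We put $V_k=V(I_{0,k})$ and give the empty instance the value $0$. The lateness satisfies

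$$L_0=0,\qquad L_k=L_{k-1}^++\xi_k-x_k. \tag{2}$$

An online algorithm faces two risks. The requests may stop and all jobs may be short, which punishes large buffers. Or the requests may continue and all jobs may be long, which punishes small ones.

▶ **Lemma 3.** *Every schedule satisfies $F(A)\ge X_k$ for all $k$, and $F(A)\ge\sum_{j=1}^n g_j(D_j-X_j)$.*

**Proof.** Summing (2) gives $\sum_{i\le k}L_i^-=L_k^++X_k-\sum_{i\le k}\xi_i$. Taking $\xi=0$ proves the first claim. Equation (2) also gives $L_j\ge\sum_{i\le j}(\xi_i-x_i)$. Taking $\xi=\Delta$ proves the second. ◀

▶ **Lemma 4.** *For $m\le k$ we have $V_k\ge V_m+V(I_{m,k})$. In particular, $V_k$ is non-decreasing in $k$.*

**Proof.** Let $A$ be optimal for the first $k$ jobs. Choose $p_1,\dots,p_m$ so that the first $m$ jobs cost at least $V_m$, and let $\tau=\max(A_{m+1},C_m)$.

For the remaining jobs, consider the appointments $\max(A_j,\tau)$ for $j>m$. They form a schedule for $I_{m,k}$, shifted by $\tau$. So some choice of $p_{m+1},\dots,p_k$ costs at least $V(I_{m,k})$ under them. Under $A$, these jobs have the same completion times, the same underage, and no smaller lateness. Hence they also cost at least $V(I_{m,k})$ under $A$. ◀

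By Lemma 3, a deterministic $c$-competitive algorithm must keep $X_k\le cV_k$, because job $k$ may be the last. Our rule uses this allowance in full.

▶ **Definition 5.** Let $c\ge1$. The *$c$-inflated schedule* is given by $X_k=cV_k$ for all $k$. An instance is *$c$-safe* if

$$\sum_{j=1}^n g_j(D_j-cV_j)\le cV_n. \tag{3}$$

The inflated schedule can be built online, and its buffers are non-negative by Lemma 4. For linear costs it reads

$$A_{k+1}=\sum_{i\le k}\big(\underline p_i+c\,\Delta_i f(o_i+\dots+o_k)\big).$$

Note that a $c$-safe instance is $c'$-safe for all $c'\ge c$. Call a class of instances *hereditary* if it contains all segments of its members.

▶ **Theorem 6.** *For a hereditary class and $c\ge1$, the following are equivalent.*

*(i) Some deterministic algorithm is $c$-competitive on the class.*

*(ii) Every instance in the class is $c$-safe.*

*(iii) The $c$-inflated schedule is $c$-competitive on the class.*

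*If all overage costs in the class are convex, then (i) may be replaced by the existence of a $c$-competitive randomized algorithm.*

Inequality (3) comes from only two scenarios. The next lemma shows that, when imposed on all segments, it controls every scenario.

▶ **Lemma 7.** *Suppose that every segment of $I$ is $c$-safe, and that a schedule $A$ satisfies $X_k-X_m\ge cV(I_{m,k})$ for all $m<k$. Then $F(A)=X_n$.*

**Proof.** Fix a scenario, and cut the sequence after every job $j$ with $L_j\le0$. Let $m+1,\dots,r$ be one of the resulting chains. Put $q=r$ if $L_r>0$, and $q=r-1$ otherwise. Then $L_m\le0$, and $L_j>0$ for $m<j\le q$. For these $j$, equation (2) gives

$$L_j=\sum_{i=m+1}^j(\xi_i-x_i)\le D_j-D_m-cV(I_{m,j}).$$

Since $I_{m,q}$ is $c$-safe, jobs $m+1,\dots,q$ together cost at most $cV(I_{m,q})\le X_q-X_m$. If $q=r-1$, then job $r$ costs $-L_r$, which is at most $x_r$ by (2). In either case the chain costs at most $X_r-X_m$.

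Summing over the chains gives $F(A)\le X_n$. Lemma 3 gives equality. ◀

**Proof of Theorem 6.** Assume (i), and let $I$ be in the class. Each prefix of $I$ is in the class, and the algorithm gives its jobs the same slots as it does in $I$. By Lemma 3, $X_j\le cV_j$ for all $j$, and therefore

$$cV_n\ge F(A)\ge\sum_j g_j(D_j-X_j)\ge\sum_j g_j(D_j-cV_j).$$

This is (ii). For a randomized algorithm we obtain $\mathbb E X_j\le cV_j$, and for convex $g_j$ the same conclusion follows from Jensen's inequality.

Assume (ii). By Lemma 4, the $c$-inflated schedule satisfies the hypothesis of Lemma 7, so it costs exactly $cV_n$. This is (iii), which clearly implies (i). ◀

It remains to find, for each cost class, the least $c$ for which all instances are $c$-safe. We begin with linear costs. Since $\int_0^tf=t-\ln(1+t)$, the number $\rho$ is the least $c$ such that

$$\int_0^t\big(1-cf(s)\big)\,ds\le cf(t)\qquad\text{for all }t\geq 0. \tag{4}$$

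To evaluate it, observe that $1-1/\rho$ is the maximum of $\frac1t\int_0^t s(1+s)^{-2}ds$. The integrand is unimodal, so the maximum occurs at the unique $t>0$ where the average equals the integrand. This point is $t\approx2.1626$.

▶ **Lemma 8.** *All instances with linear costs are $c$-safe if and only if $c\ge\rho$.*

**Proof.** Let $c\ge\rho$. The function $1-cf$ is decreasing and vanishes at $t_0=1/(c-1)$. Applying (4) at $\min(t,t_0)$ gives $\int_0^t(1-cf)^+\le cf(t)$ for all $t$. By (1),

$$\begin{aligned}
\sum_j o_j(D_j-cV_j)^+
&\le\sum_i\Delta_i\sum_{j\ge i}o_j\big(1-cf(o_i+\dots+o_j)\big)^+\\
&\le\sum_i\Delta_i\int_0^{\Theta_i}(1-cf)^+
\;\le\; c\sum_i\Delta_if(\Theta_i)=cV_n.
\end{aligned}$$

The second step holds because a right Riemann sum of a non-increasing function is at most its integral.

Conversely, fix $t>0$. Take $n$ jobs with $o_j=t/n$, where $\Delta_1=1$ and all other widths are $0$. Then $D_j=1$ and $V_j=f(jt/n)$, so (3) implies

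$$\sum_{j=1}^n\frac tn\big(1-cf(jt/n)\big)\le cf(t).$$

Letting $n\to\infty$ gives (4). ◀

For nonlinear costs we cannot use (1). We work with the non-increasing functions $h_j(v)=g_j(D_j-v)$, in terms of which (3) reads $\sum_jh_j(cV_j)\le cV_n$.

▶ **Lemma 9.** *Let $v\ge0$.*

*(a) We have $\sum_{j:\,V_j\le v}h_j(v)\le v$.*

*(b) If only the first job has positive width and $\sum_{j\le k}h_j(v)\le v$, then $V_k\le v$.*

**Proof.** (a) The jobs with $V_j\le v$ form a prefix $1,\dots,k$. By Lemma 3, an optimal schedule for this prefix has $X_j\le V_k\le v$ for all $j\le k$, and

$$\sum_{j\le k}h_j(v)\le\sum_{j\le k}h_j(X_j)\le V_k\le v.$$

(b) Give buffer $v$ to the first job and no buffer to the others. If $\xi_1\le v$, the cost is $v-\xi_1$. Otherwise every job has lateness $\xi_1-v\le D_1-v$, and the cost is at most $\sum_{j\le k}h_j(v)$. ◀

The upper and the lower bound for convex costs both come from one sequence.

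▶ **Lemma 10.** *Fix $c>1$ and an integer $N\ge1$. Let $v_i=1$ for $-N<i\le0$, and define*

$$c\,v_i=\frac1N\sum_{l=1}^Nv_{i-l}\qquad(i\ge1). \tag{5}$$

*The sequence is positive and non-increasing, and $\sigma=\sum_{i\ge1}v_i$ satisfies $(c-1)\sigma=(N+1)/2$.*

**Proof.** Positivity is clear. We have $v_1=1/c<v_0$, and $cN(v_{i+1}-v_i)=v_i-v_{i-N}$ for $i\geq 1$. Monotonicity follows by induction. Consequently $v_i\le v_{i-N}/c$, so $\sigma$ is finite. Summing (5) over $i\ge1$ gives $c\sigma=\frac1N\sum_{l=1}^N(l+\sigma)$. ◀

▶ **Lemma 11.** *Every instance is $2$-safe. Every instance with convex costs is $(1+1/\sqrt2)$-safe.*

**Proof.** Take the sequence of Lemma 10, and assume that $N=1$ or that all costs are convex. A job with $V_j=0$ has $h_j(cV_j)=0$ by Lemma 9(a).

For a job with $V_j>0$, let $k\ge1$ be the least index with $v_kV_n<V_j$. Then

$$h_j(cV_j)\le h_j(cv_kV_n)\le\frac1N\sum_{l=1}^Nh_j(v_{k-l}V_n)\le\frac1N\sum_{i>-N:\;V_j\le v_iV_n}h_j(v_iV_n).$$

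The middle step uses (5). It is an identity for $N=1$ and Jensen's inequality otherwise. The last step uses the minimality of $k$.

Now sum over $j$, exchange the sums, and apply Lemma 9(a) with $v=v_iV_n$:

$$\sum_jh_j(cV_j)\le\frac{N+\sigma}{N}\,V_n=\Big(1+\frac{N+1}{2N(c-1)}\Big)V_n.$$

For $N=1$ and $c=2$, the factor is $2$. For convex costs let $N\to\infty$. The factor tends to $1+\frac1{2(c-1)}$, which equals $c$ for $c=1+1/\sqrt2$. ◀

▶ **Lemma 12.** *If all instances with convex costs are $c$-safe, then $c\ge1+1/\sqrt2$. If all instances are $c$-safe, then $c\ge2$.*

**Proof.** We may assume $c>1$. In both constructions the first job has width $D$ and the other jobs have width $0$. We specify each job by its function $h$, so that its overage cost is $g(t)=h(D-t)$.

*Convex costs.* Take the sequence of Lemma 10, an integer $M\geq 1$, and $D\ge1$. The jobs are labeled $M,M-1,\dots,1,0$ in order of arrival, with

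$$h_i(v)=\frac{(v_{i-N}-v)^+}{N(c-1)}\quad(i\ge1),\qquad h_0(v)=\frac{(D-v)^+}{D}.$$

These functions are convex and vanish for $v\ge D$, so they define admissible costs. For $i\ge1$, monotonicity and (5) give

$$\sum_{l=i}^Mh_l(v_i)\le\frac1{N(c-1)}\sum_{l=i}^{i+N-1}(v_{l-N}-v_i)=v_i.$$

By Lemma 9(b), the prefix ending with job $i$ has optimal cost at most $v_i$. Since $\sum_{l=0}^Mh_l(1)\le1$, the whole instance has optimal cost at most $1$. Hence (3) implies

$$c\ge h_0(c)+\sum_{i=1}^Mh_i(cv_i)\ge1-\frac cD+\frac1{N(c-1)}\sum_{i=1}^M(v_{i-N}-cv_i).$$

As $M\to\infty$, the last sum tends to $N+\sigma-c\sigma=(N-1)/2$. Letting $D$ and $N$ tend to infinity as well, we get $c\ge1+\frac1{2(c-1)}$. That is, $(c-1)^2\ge1/2$.

*General costs.* Suppose that $c<2$. Take jobs $0,1,\dots,M$ in this order, and let $D=2^{M+1}$. Let $h_i$ equal $2^i$ on $(-\infty,c2^i]$, equal $0$ on $[2^{i+1},\infty)$, and be linear in between. Then $\sum_{l\le i}h_l(2^i)=2^i$, so the prefix ending with job $i$ has optimal cost at most $2^i$. Now (3) implies

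$$c\,2^M\ge\sum_{i=0}^Mh_i(c2^i)=2^{M+1}-1,$$

which fails for large $M$. ◀

**Proof of Theorem 1.** All three classes are hereditary. Apply Theorem 6 together with Lemmas 8, 11 and 12. ◀

We close the section with three remarks on the scope of these bounds.

*Lookahead does not help.* Suppose that a $c$-competitive algorithm knows the number of jobs and sees $\ell$ jobs ahead. Given $I$, insert after every job $\ell$ dummy jobs of length $0$ and overage cost $\epsilon t^+$. Let $I^k$ arise from this instance by also replacing jobs $k+1,\dots,n$ by dummies. Giving the dummies empty slots shows that $V(I^k)\le V_k+O(\epsilon)$. When booking job $k$, the algorithm cannot distinguish $I^k$ from $I^n$. The first part of the proof of Theorem 6 therefore yields (3) as $\epsilon\to0$.

*Identical jobs are almost as hard as arbitrary linear ones.* Take $n$ jobs with $\Delta_j=1$ and $o_j=T/n$, and put $G(s)=s-\ln(1+s)$. Multiplying (3) by $T/n$ and letting $n\to\infty$ gives $\int_0^T(s-cG(s))\,ds\le cG(T)$. For $T=3.5$ this forces $c>1.262$. So most of the loss is present when only the number of jobs is unknown.

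*Catch-up breaks and a common underage rate are needed.* Offline, no slot needs to exceed $\overline p_i$ [12, Lemma 6]. Online, consider a deterministic $c$-competitive algorithm and a first job with $\Delta_1=1$ and $o_1=1/(2c)$. Then $X_1\le1/2$. Add a job with $\Delta_2=0$ and $o_2=M$. The optimum is at most $1$, but any second slot of length at most $\overline p_2$ leads to cost at least $M/2$. If idle time after the second job also costs $M$ per unit, the optimum is still at most $1$. Every slot length then costs at least $M/4$, because $L_2$ ranges over an interval of length at least $1/2$.

## 4 Online Scheduling and Ordering

Costs are linear in this section, and $D=\sum_j\Delta_j$. On $\mathcal I(\kappa,K)$ we have $f(o_j)\ge1/\kappa$, so (1) gives

$$D\le\kappa V^*(I). \tag{6}$$

Giving the jobs slots of length $\overline p_j$ in order of request costs $D$, and is thus $\kappa$-competitive. With fixed opening, little more can be achieved.

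▶ **Lemma 13.** *With fixed opening, every randomized algorithm has competitive ratio at least $\kappa$ on $\mathcal I(\kappa,\infty)$.*

**Proof.** Let the algorithm be $c$-competitive. Job 1 has interval $[0,1]$ and rate $1/(\kappa-1)$. Its optimum alone is $1/\kappa$, so $\mathbb E s_1\le c/\kappa$. Job 2 has interval $[M,M]$ and rate $M$, for large $M$. Serving it first keeps the optimum at $1/\kappa$.

Suppose that $s_1\le M-1$. If the algorithm puts job 2 first, that job is late by at least $1$ and costs at least $M\ge f(M)$. If it puts job 2 second, the cost is at least $f(M)$ by (1). As $M\to\infty$, both $\Pr[s_1\le M-1]$ and $f(M)$ tend to $1$. Hence $c/\kappa\ge1$. ◀

▶ **Lemma 14.** *With fixed opening, every deterministic algorithm has competitive ratio at least $\kappa/4$ on $\mathcal I(\kappa,1)$.*

**Proof.** Suppose that the algorithm is $c$-competitive with $c<\kappa/4$. Present jobs $j=0,\dots,k$ with intervals $[0,2^j]$ and rate $o=1/(\kappa-1)$. Since $f(lo)\le l/\kappa$, the optimum after job $j$ is at most

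$$\sum_{l\ge1}2^{j+1-l}\,\frac l\kappa=\frac{2^{j+2}}\kappa.$$

If all processing times are zero, the cost equals the end of the last slot. Hence $s_j\le c\,2^{j+2}/\kappa<2^j$.

For large $k$, add a job $z$ with interval $[0,2]$ and rate $2^{k+1}$. Serving it first shows that $V^*\le2+2^{k+2}/\kappa$. Let $d$ be the end of its slot in the algorithm's solution.

If $d\ge2^{k+1}$, the all-zero scenario costs at least $2^{k+1}$. Otherwise, every job with $2^j\le d$ has $s_j<d$ and so precedes $z$. The maximum lengths of these jobs sum to more than $d-1$. When all jobs take their maximum length, $z$ is therefore late by more than $1$, and the cost is again at least $2^{k+1}$.

Letting $k\to\infty$ gives $c\ge\kappa/2$, a contradiction. ◀

With floating opening, a new job can be placed at either end of the session. The next construction makes many jobs belong in the middle, where the algorithm could not afford to leave room.

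▶ **Lemma 15.** *Let $m=\lfloor\min\{K-1,\sqrt{\kappa-1}\}\rfloor$. With floating opening, every randomized algorithm has competitive ratio at least $m/30$ on $\mathcal I(\kappa,K)$, even if all overage rates are equal.*

**Proof.** We may assume $m\ge30$. Every job has rate $1/m^2$, and a job of width $\Delta$ has interval $[m\Delta,(m+1)\Delta]$. Instance $I_1$ consists of one *large* job of width $m^2$ and $m^2$ *small* jobs of width $1/m^2$. Instance $I_2$ continues $I_1$ with $m$ *medium* jobs of width $1$.

In the order small, medium, large, each of the three groups contributes at most $1$ to (1). Thus $V^*(I_1)\le2$ and $V^*(I_2)\le3$.

We claim that every deterministic algorithm pays more than $m/6$ on one of the two instances. Suppose not. In its order for $I_2$, let $y$ be the first small job and let $z$ be the large job. If $k$ medium jobs follow $z$, then $z$ contributes at least $m^2f(k/m^2)\ge k/2$ to (1). Each medium job before $y$ contributes at least $f(1)=1/2$. So at most $m/3$ medium jobs follow $z$ or precede $y$. The other $r\ge2m/3$ medium jobs lie after $y$ and before $z$.

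In particular, $y$ precedes $z$, so $y$ opens the schedule for $I_1$. The minimum lengths of all small jobs sum to $m$. Lemma 3, applied to that schedule, gives $s_z-s_y\le m+m/6\le2m$.

Now return to $I_2$. The $l$-th medium job between $y$ and $z$ finishes no earlier than $s_y+lm$, and its slot ends no later than $s_z$. Its lateness is at least $(l-2)m$. Since $r-2\ge0.6\,m$, the cost is at least

$$\sum_{l=2}^r\frac{l-2}{m}\ge\frac{(r-2)^2}{2m}\ge0.18\,m>\frac m6.$$

This contradiction proves the claim.

For a $c$-competitive randomized algorithm, the claim applies to every outcome of its random choices. Its expected costs on $I_1$ and $I_2$ therefore sum to at least $m/6$. They also sum to at most $5c$. ◀

Two algorithms together match this bound. The first extends the inflated schedule in both directions.

▶ **Lemma 16.** *With floating opening, there is a deterministic $\rho(1+2\sqrt\kappa)$-competitive algorithm on $\mathcal I(\kappa,\infty)$.*

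**Proof.** Let $J$ be the current sequence and $j$ the new job. Let $J'$ be whichever of the concatenations $jJ$ and $Jj$ has the smaller value $V$. Attach a slot of length $\underline p_j+\rho\big(V(J')-V(J)\big)$ at the corresponding end of the existing slots.

By (1), with $\Theta_i$ computed in $J$,

$$V(jJ)-V(J)=\Delta_jf\Big(o_j+\sum_{i\in J}o_i\Big), \tag{7}$$

$$V(Jj)-V(J)=\Delta_jf(o_j)+\sum_{i\in J}\Delta_i\big(f(\Theta_i+o_j)-f(\Theta_i)\big). \tag{8}$$

Expression (7) does not increase if $J$ is replaced by a prefix, and (8) does not increase if $J$ is replaced by a suffix.

Let $S$ be a segment of the final sequence. When a job $j\in S$ is booked, the jobs of $S$ already present form a prefix of $J$ if $j$ is prepended, and a suffix if $j$ is appended. So the buffer of $j$ is at least $\rho$ times the increase in the value of the booked part of $S$. By telescoping, $S$ has total buffer at least $\rho V(S)$. Lemmas 7 and 8 now show that the cost is $\rho$ times the value of the final sequence.

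Since $f\le1$ and $f$ is $1$-Lipschitz, job $j$ raises this value by at most $\min\{\Delta_j,o_jD\}$. Let $\Theta_j^*$ refer to an optimal order. The jobs with $\Theta_j^*\le1/\sqrt\kappa$ form a suffix of that order, with total rate at most $1/\sqrt\kappa$. By (6), they contribute at most $D/\sqrt\kappa\le\sqrt\kappa\,V^*$. Every other job has $f(\Theta_j^*)>1/(1+\sqrt\kappa)$, so the widths of these jobs sum to at most $(1+\sqrt\kappa)V^*$. ◀

The second algorithm follows the offline $(2+\epsilon)$-approximation of [12] in splitting the jobs into an unsorted part and a part sorted by Smith's rule.

▶ **Lemma 17.** *With floating opening and finite $K$, there is a deterministic $8K$-competitive algorithm on $\mathcal I(\kappa,K)$.*

**Proof.** Put $w_{ij}=\min\{\Delta_io_j,\Delta_jo_i\}$ and $w(S,T)=\sum_{i\in S,\,j\in T}w_{ij}$. For a set $S$ of jobs, define

$$Q(S)=\tfrac12w(S,S)+\tfrac12\sum_{j\in S}w_{jj},\qquad\Phi(S)=Q(S)+\sum_{j\notin S}\Delta_j.$$

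For every order $\preceq$ of $S$ we have $\sum_{i\preceq j}\Delta_io_j\ge Q(S)$, with equality if $S$ is sorted by non-decreasing $\Delta_j/o_j$.

The algorithm maintains a set $B$ of jobs that all have appointment time $0$ and are sorted in this way. A new job $j$ joins $B$ if $Q(B\cup\{j\})-Q(B)\le\Delta_j$. Otherwise it is prepended with a slot of length $\overline p_j$, which ends at the earliest appointment so far (at $0$ if there is none). The last slot ends at $0$.

A job outside $B$ is never late and costs at most $\Delta_j$. The jobs in $B$ have no underage, and they cost at most $\sum_{i\preceq j}\overline p_io_j\le KQ(B)$. So the total cost is at most $K\Phi(B)$, where $B$ now denotes the final set.

Let $S$ consist of the jobs with $\Theta_j^*\le1$ in an optimal order. This set is a suffix of that order, and hence

$$\Phi(S)\le\sum_j\Delta_j\min\{1,\Theta_j^*\}\le2V^*.$$

Each decision of the algorithm raises $\Phi$ by at most $\min\{\Delta_j,\;w_{jj}+w(B,\{j\})\}$. Therefore

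$$\Phi(B)\le\sum_{j\notin S}\Delta_j+\sum_{j\in S}w_{jj}+w(B,S).$$

For a set $T$, let $\phi_T(r)$ be the total rate of the jobs $i\in T$ with $\Delta_i/o_i>r$. Then $w(T,T')=\int_0^\infty\phi_T\,\phi_{T'}$ for all $T,T'$, so $w(B,S)\le\frac14w(B,B)+w(S,S)$. Substituting gives $\Phi(B)\le2\Phi(S)+\frac12\Phi(B)$. Thus $\Phi(B)\le4\Phi(S)\le8V^*$. ◀

**Proof of Theorem 2.** Part (a) follows from (6) and Lemmas 13 and 14, since $\mathcal I(\kappa,1)\subseteq\mathcal I(\kappa,K)$. For part (b), use whichever algorithm of Lemmas 16 and 17 has the better guarantee. Lemma 15, together with the trivial lower bound $1$, matches it up to a constant factor. ◀

We leave open the best randomized ratio for non-convex overage costs, as well as the best randomized ratio for ordering with fixed opening and finite $K$.
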